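\documentclass[runningheads,a4paper]{llncs}

\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{An Algebraic Proof of the Error Bound for Sampling-based Shapley Value Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{An Algebraic Proof of the Shapley Sampling Bound}
\institute{}
\maketitle

\begin{abstract}
The Shapley value of a large game is usually estimated by averaging marginal
contributions over random orderings of the players. Maleki \textit{et al.}
stated an exponential bound on the error of this estimate, and referred for its
proof to a concentration inequality of Vu. The bound can also be obtained from
the inequalities of Bernstein and Hoeffding, whose standard proofs rest on a
second-order estimate of a moment generating function. We give a proof of a few
lines that needs no such estimate. It uses an identity between fractions, the
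inequality of arithmetic and geometric means, and Markov's inequality. The proof
(i) applies to every game, (ii) dispenses with the growth condition on the Shapley
value, and (iii) gives explicit constants. Finally, we show that the constants in
the exponent are within a factor of six of the best possible.
\end{abstract}

\section{Introduction}

The Shapley value \cite{shapley} pays each player in a cooperative game the
average of that player's marginal contributions over all joining orders. Since
there are $n!$ orders of $n$ players, it is common to average over only $m$ random
ones. One then needs to know how far the resulting estimate, $\hat\phi$, can be
from the true value, $\phi$.

Maleki, Tran-Thanh, Hines, Rahwan and Rogers \cite{maleki} studied this question
for general games and finite $m$. Let $r$ be the range of the player's marginal
contributions. Their Theorem~1 asserts that if $\phi=O(rf(n)\ln n)$ for some
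function $0<f(n)<1$, then there are constants $c,d>0$ such that
\begin{equation}
\label{eq:target}
\Pr(|\hat\phi-\phi|\ge\epsilon)\le d\,e^{-cm\epsilon^2/\phi}.
\end{equation}
They attribute this to Corollary~4.7 of Vu \cite{vu}, and omit the derivation.
The statement does not say what $c$ and $d$ may depend on. We therefore prove it
with explicit constants, and then determine how uniform these can be. Our
contributions are as follows:
\begin{itemize}
\item We prove \eqref{eq:target} for every game, every $m$ and every
$\epsilon>0$, with $d=2$ and $c=\phi/(3r^2)$. The growth condition is not needed.
\item The same argument gives $c=1/(6r)$ when the marginal contributions are
non-negative and $\epsilon\le\phi$. This constant does not depend on $\phi$, and
it yields the $O(\sqrt{r/m})$ error that motivated the theorem.
\item We show that both values of $c$ are optimal up to a factor of six, and that
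neither restriction in the second case can be removed. In particular,
\eqref{eq:target} is false if $c$ is read as an absolute constant.
\end{itemize}

\noindent Note that what we offer is a simpler proof. The underlying tail bound
is Bernstein's, with weaker numerical constants. We do not revisit the separate
analysis of stratified sampling in \cite{maleki}.

Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:related}
reviews the known proofs. Section~\ref{sec:sampling} contains our proof.
Section~\ref{sec:limits} gives the examples that limit the constants, and
Section~\ref{sec:conclusions} concludes.

\section{Preliminaries}
\label{sec:prelim}

A game consists of a set $N=\{1,\dots,n\}$ of players and a function
$v:2^N\to\mathbb{R}$ with $v(\emptyset)=0$. Fix a player $i$, and let $P$ be the set of players
who come before $i$ in a uniformly random ordering of $N$. The \textit{marginal
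contribution} of $i$ is the random variable $X=v(P\cup\{i\})-v(P)$, which takes
finitely many values. We write
\[
\phi=\E[X],\qquad r=\max X-\min X,\qquad \sigma^2=\E[(X-\phi)^2].
\]
Thus, $\phi$ is the \textit{Shapley value} of $i$. Simple random sampling draws
independent copies $X_1,\dots,X_m$ of $X$, and returns
$\hat\phi=\frac1m\sum_{j=1}^m X_j$.

Inequality \eqref{eq:target} is undefined if $\phi=0$. It is trivial, with $d=2$
and any $c>0$, if $\phi<0$ (the right-hand side exceeds one) or if $r=0$ (the
estimate is exact). Hence, we assume $\phi>0$ and $r>0$, so that also $\sigma>0$.

We use two elementary facts. \textit{Markov's inequality} says that
$\Pr(Z\ge z)\le\E[Z]/z$ for a non-negative random variable $Z$ and $z>0$. The
\textit{AM--GM inequality} says that $m$ positive numbers whose average is at most
$s$ have product at most $s^m$.

\section{Related Work}
\label{sec:related}

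We first recall the existing bounds for the sampling estimate, and then the proofs
of the inequalities behind them.

\subsection{Estimating the Shapley value by sampling}

Castro \textit{et al.} \cite{castro} analysed the estimate through the central
limit theorem. For finite samples, Bachrach \textit{et al.} \cite{bachrach}
applied Hoeffding's inequality to power indices, and Liben-Nowell \textit{et al.}
\cite{nowell} applied Chebyshev's inequality to supermodular games. Maleki
\textit{et al.} \cite{maleki} carried both over to general games. Later,
Waudby-Smith and Ramdas \cite{wor} used Bernstein-type confidence sequences for
the same problem.

\subsection{Proofs of concentration inequalities}
\label{sec:known}

Vu's inequalities \cite{vu} are designed for non-Lipschitz functions of many
variables. A sample mean does not require them: both of our forms of
\eqref{eq:target} follow from Bernstein's inequality \cite{bernstein,blm}, and the
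first also follows from Hoeffding's \cite{hoeffding}. The shortest complete proof
known to us is the standard one, by the method of Bernstein and Chernoff
\cite{chernoff}. It has three ingredients:
\begin{enumerate}
\item Markov's inequality, applied to a product of independent exponentials;
\item the tangent inequality $1+x\le e^x$;
\item a second-order estimate, such as $e^x\le1+x+x^2$ for $|x|\le1$ or
Hoeffding's lemma, which is proved from a power series or by differentiation.
\end{enumerate}
This is the closest earlier argument, and the idea of applying Markov's inequality
to a product of independent factors is taken from it. Our proof removes the third
ingredient.

Several other proofs are known; see Mulzer's survey \cite{mulzer}. Those of
Impagliazzo and Kabanets \cite{ik}, and of Morin and Mulzer \cite{morin}, lead to
a relative entropy, which must still be estimated to obtain a quadratic exponent.
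Arratia and Baxendale \cite{arratia} iterate a size-bias inequality for
non-negative variables. Kuszmaul \cite{kuszmaul} avoids series by combining a
maximal inequality, stopping times, a partition into blocks and a count of witness
sequences. Products of linear factors appear in the betting approach to mean
estimation \cite{betting}; we use the reciprocal of such a product. We have not
seen the argument below in the literature, although one so short may be folklore.

\section{Simple Random Sampling}
\label{sec:sampling}

In this section, we prove \eqref{eq:target}. We first bound the error in terms of
the variance and the range, and then substitute for the variance.

\subsection{Bounding the error in terms of the variance and the range}

\begin{lemma}
\label{lem:main}
Let $0<\epsilon\le r$ and $t=\epsilon^2/(4\sigma^2+2r\epsilon)$. Then
\[
\Pr(|\hat\phi-\phi|\ge\epsilon)\le2(1-t)^m.
\]
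\end{lemma}

\begin{proof}
Let $Y_j=X_j-\phi$ and $a=r+2\sigma^2/\epsilon$, so that $2t=\epsilon/a<1$. Since
$|Y_j|\le r$, we have $a-Y_j\ge2\sigma^2/\epsilon>0$, and therefore
\begin{equation}
\label{eq:identity}
\frac{a}{a-Y_j}\;=\;1+\frac{Y_j}{a}+\frac{Y_j^2}{a(a-Y_j)}
\;\le\;1+\frac{Y_j}{a}+t\,\frac{Y_j^2}{\sigma^2}.
\end{equation}
The right-hand side has expectation $1+t$. By independence, the positive random
variable $Z=\prod_{j=1}^m a/(a-Y_j)$ satisfies $\E[Z]\le(1+t)^m$.

If $\hat\phi-\phi\ge\epsilon$, then the positive numbers $1-Y_j/a$ have average at
most $1-2t$. By AM--GM, their product $1/Z$ is at most $(1-2t)^m$. Markov's
inequality now gives
\[
\Pr(\hat\phi-\phi\ge\epsilon)\le(1-2t)^m(1+t)^m\le(1-t)^m.
\]
Replacing each $Y_j$ by $-Y_j$ bounds the other tail. \qed
\end{proof}

Observe that the proof uses only the four arithmetic operations. In the standard
proof, the variance enters through an estimate of the remainder of the exponential
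series. Here, the remainder is written down exactly, in \eqref{eq:identity}.

The missing estimate is not concealed in AM--GM. For the exponential form of the
bound, that step can be replaced by the tangent inequality, which gives
$1/Z\le e^{-2mt}$ on the event in question, and $\E[Z]\le e^{mt}$. In this variant,
the argument is Bernstein's with $e^x$ majorised by $1/(1-x)$, and it uses only
the first two ingredients listed in Section~\ref{sec:known}. The price of omitting
the third is a factor of at most three in the exponent, since Bernstein's
inequality has $2\sigma^2+2r\epsilon/3$ in place of our $4\sigma^2+2r\epsilon$.

\subsection{Bounding the error in terms of the Shapley value}

\begin{theorem}
\label{thm:main}
In any game, and for any $m\ge1$, inequality \eqref{eq:target} holds with $d=2$ and
\begin{itemize}
\item[(i)] $c=\phi/(3r^2)$, for all $\epsilon>0$;
\item[(ii)] $c=1/(6r)$, for all $0<\epsilon\le\phi$, provided that $X\ge0$.
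\end{itemize}
\end{theorem}

\begin{proof}
The error never exceeds $r$, so we may assume $\epsilon\le r$. By
Lemma~\ref{lem:main}, the probability is at most $2(1-t)^m\le2e^{-mt}$. Recall that
$\sigma^2\le\E[(X-x)^2]$ for every real $x$.

For (i), take $x$ to be the midpoint of $\min X$ and $\max X$. This gives
$\sigma^2\le r^2/4$, and so $t\ge\epsilon^2/(3r^2)$.

For (ii), take $x=\min X\ge0$. This gives $\sigma^2\le r\,\E[X-x]\le r\phi$, and so
$t\ge\epsilon^2/(6r\phi)$. \qed
\end{proof}

Part (i) proves Theorem~1 of \cite{maleki}, without its hypothesis on $\phi$.
Part (ii) gives the improvement for a range that is large relative to the Shapley
value. Indeed, suppose that $X\ge0$ and $0<\delta<1$. If
$m\ge6r\ln(2/\delta)/\phi$, then with probability at least $1-\delta$,
\[
|\hat\phi-\phi|\le\sqrt{\frac{6r\phi\ln(2/\delta)}{m}}.
\]
For bounded $\phi$ and fixed $\delta$, this is $O(\sqrt{r/m})$. The dependence on
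$\phi$ cannot be dropped, because multiplying $v$ by a positive constant
multiplies both the error and $r$ by that constant.

\section{Limits on the Constants}
\label{sec:limits}

The proof of the theorem is now complete. In this section, we check that the
qualifications in Theorem~\ref{thm:main} are forced by the problem, and are not
caused by our method.

\begin{proposition}
\label{prop:limits}
Let $n\ge2$ and $r>0$.
\begin{itemize}
\item[(a)] For each $\phi>0$, there is an $n$-player game in which player $1$ has
Shapley value $\phi$ and range $r$, and for which \eqref{eq:target} can hold for
all $m$ and all $0<\epsilon\le\phi$ only if $c\le2\phi/r^2$. In this game, $X\ge0$
when $\phi\ge r/2$.
\item[(b)] There is an $n$-player game in which player $1$ has $X\ge0$, range $r$
and Shapley value $r/n$, and for which \eqref{eq:target} can hold for all $m$ and
all $\epsilon>0$ only if $c\le n\ln n/(r(n-1)^2)$.
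\end{itemize}
\end{proposition}

\begin{proof}
(a) Let $v(C)=0$ if $1\notin C$. If $1\in C$, let $v(C)=\phi-r/2$ or
$v(C)=\phi+r/2$ according as $2\in C$ or not. Then $X=\phi\pm r/2$ with equal
probabilities. Fix $x>0$, put $\epsilon=xr/(2\sqrt m)$, and let $m\to\infty$. By
the central limit theorem, \eqref{eq:target} implies
\[
\Pr(|G|\ge x)\le d\,e^{-cr^2x^2/(4\phi)},
\]
where $G$ is a standard normal variable. As $x\to\infty$, the logarithm of the
left-hand side is asymptotic to $-x^2/2$. Hence, $c\le2\phi/r^2$.

(b) Let $v(N)=r$, and let $v(C)=0$ for all other $C$. Then $X=r$ with probability
$1/n$, and $X=0$ otherwise. All $m$ samples equal $r$ with probability $n^{-m}$.
With $\epsilon=r(n-1)/n$, inequality \eqref{eq:target} therefore implies
$n^{-m}\le d\,e^{-cmr(n-1)^2/n}$. Take $m$-th roots, and let $m\to\infty$. \qed
\end{proof}

Part (a) shows that the constant in Theorem~\ref{thm:main}(i) cannot be improved
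by more than a factor of six. Taking $\phi=r/2$ shows the same for
Theorem~\ref{thm:main}(ii), and letting $r$ grow then rules out an absolute
constant. Next, fix $r=1$. Letting $\phi\to0$ in (a) shows that the condition
$X\ge0$ is needed for a constant that depends only on $r$. Letting $n\to\infty$ in
(b) shows that a restriction on $\epsilon$ is needed as well. All the games used
for these last three conclusions have $\phi\le r/2$, so they satisfy the growth
condition of \cite{maleki} with $f(n)=1/2$.

\section{Conclusions and Future Work}
\label{sec:conclusions}

We proved the exponential error bound of Maleki \textit{et al.} from an identity
between fractions, AM--GM and Markov's inequality. The proof covers every game,
and its constants in the exponent are optimal up to a factor of six. It would be
interesting to find an equally short argument for sampling without replacement,
where the factors of $Z$ are no longer independent.

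\end{document}
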